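# When Is the Bandwagon Effect Just Another Bias? Separating Herding from Gradual Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged ratings can mislead because users follow earlier ratings (the *bandwagon effect*) or because the users who rate are unrepresentative (*selection bias*). We ask when a log can tell these explanations apart, if selection may change gradually over time but does not react to the ratings.

For the linear binary model of Knyazev and Oosterhuis, no test has power above its level, whatever the schedule of herding strengths. For a broad class of schedules we construct a selection process with exactly the same distribution of logs. We then characterize all herding rules on finite rating scales that are smooth near a stable interior equilibrium, conditionally on convergence to it. If the matrix of influences between rating values is symmetric and positive semidefinite, the law of the log is absolutely continuous with respect to a selection process of arbitrarily small total drift. Otherwise, one asymptotic test, which does not know the rule, separates it almost surely from all gradual selection. Under these conditions, conformity can never be certified on a binary scale, and can generically be certified on three or more levels. Against monotone selection, binary conformity can be certified exactly when its strength is at most 1/2.

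## 1 Introduction

Most methods for learning from biased interactions assume that users report their preferences truthfully and that the difficulty lies in who is observed [25]. Knyazev and Oosterhuis [15] argued that the bandwagon effect is a different kind of problem. In their model each rating is unbiased, yet the sample mean may converge slowly or to the wrong value. They ask whether the effect should be regarded as a bias at all. Among their open directions are more complex herding models, other rating scales, and preferences that depend on the time of arrival.

These directions meet in one question: *can the data show that a bandwagon effect is present, or could a changing audience have produced the same ratings?* The answer matters for what a platform should do. Hiding earlier ratings removes herding, but has no effect on a changing audience.

We obtain three results.

1. **The model of [15] cannot be certified from logs.** This holds for every schedule. For many schedules, including one used in its experiments, a gradual selection process without social influence has exactly the same law.
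2. **Reciprocity decides the general case.** For smooth rules converging to a stable interior equilibrium, gradual selection can imitate herding if and only if an explicit influence matrix is symmetric and positive semidefinite. A single test detects all the remaining rules from one item's infinite log.
3. **Stronger herding is easier to hide.** For binary rules of this kind with slope $\gamma\in(0,1)$, a monotone trend in the audience can imitate herding if and only if $\gamma>1/2$.

The second is our main result. Formal statements and proofs are in the Appendix.

## 2 Related Work

### 2.1 Selection Bias and Herding in Ratings

Selection changes over an item's life. Early buyers differ from later ones [17], and debiasing methods have been extended to time-dependent propensities [12]. Evidence for herding therefore relies heavily on randomized [24] or natural [16] experiments.

Theoretical work has mostly assumed herding and studied its consequences. Xie et al. [31, 32] give conditions for convergence to the true preference, Knyazev and Oosterhuis [15] give a condition for inconsistency, and Kontalexi et al. [14] find distorted and multiple equilibria under heterogeneous influence. Our general model is a nonlinear urn in the tradition of [10]. We study whether its dependence on the past is observable.

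### 2.2 True and Apparent Contagion

Feller [4] observed that contagion and heterogeneity can produce the same data. The standard example is the Pólya urn, which is a mixture of i.i.d. sequences; see [5] for a recent treatment in the social sciences. With *fixed* heterogeneity this coincidence is rare: the only exchangeable two-colour urn processes are Pólya, i.i.d. or deterministic [11]. In networks, Shalizi and Thomas [26] show that homophily confounds contagion, and Ver Steeg and Galstyan [29] derive inequalities that exclude static hidden traits. We allow the heterogeneity to drift. To our knowledge, no characterization was known for this setting.

The idea that feedback can be the filter of a hidden process goes back at least to Muth [20], and conjugate filters for discrete data appear in [8]. Our exact construction is an intertwining in the sense of Rogers and Pitman [23], built on beta–gamma independence [18]. Our test uses von Neumann's successive-difference variance estimate [21]. Unknown linear recurrences also appear as signal classes in [13].

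## 3 Background

### 3.1 Preliminaries

An item receives ratings $r_1,r_2,\dots$ on a scale with $L\ge2$ levels, encoded as unit vectors $e_1,\dots,e_L$. The running histogram is $x_n=\frac1n\sum_{i\le n}r_i$, and $\mathcal F_n$ is the history of the first $n$ ratings. For $L=2$ we use scalars $r_n\in\{0,1\}$.

A **selection model** first draws a random sequence of distributions $\theta_1,\theta_2,\dots$, called *audiences*. It then draws the ratings independently, with $r_n\sim\theta_n$. No rating affects any other.

This is ordinary selection bias with time-dependent propensities. Suppose a fraction $p$ of truthful users like the item, and that users who like and dislike it leave ratings with propensities $\theta_n(1-p)$ and $(1-\theta_n)p$. Then the next logged rating is positive with probability $\theta_n$.

Some restriction is needed, since the choice $\theta_n=r_n$ explains any log. We call a selection model **gradual** if
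$$\frac1n\sum_{i\le n}\|\theta_{i+1}-\theta_i\|_1\to0\quad\text{almost surely.}\tag{1}$$
This allows trends, lengthening cycles and occasional jumps. The **total drift** is $\sum_i\|\theta_{i+1}-\theta_i\|_1$.

A selection model $Q$ **mimics** a law $P$ on infinite logs if $P\ll Q$, that is, every event of $Q$-probability zero has $P$-probability zero. Lemma A.1 shows that if a gradual model mimics $P$, then every test of the hypothesis "gradual selection" has power against $P$ at most equal to its level.

### 3.2 Formal Models of the Bandwagon Effect

The **linear model** of [15] has binary ratings, a true preference $p\in(0,1)$ and a schedule $1=\lambda_1\ge\lambda_2\ge\dots\ge0$:
$$P(r_{n+1}=1\mid\mathcal F_n)=\lambda_{n+1}p+(1-\lambda_{n+1})x_n.\tag{2}$$

In the **general model**, $r_{n+1}$ has conditional distribution $F_n(x_n)$. A distribution $x^*$ with positive entries is a **regular equilibrium** if:

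- on a neighbourhood $U$ of $x^*$ there is a $C^\infty$ rule $F$ with $F(x^*)=x^*$ and $\sum_n\sup_U\|F_n-F\|_1^2<\infty$;
- all eigenvalues of $J=DF(x^*)$ have real part below 1;
- $P(x_n\to x^*)>0$.

We write $P^*=P(\cdot\mid x_n\to x^*)$. The rule may have other equilibria, and $x^*$ need not be the true preference.

The Jacobian $J$ acts on $T=\{v\in\mathbb R^L:\sum_lv_l=0\}$. We give $T$ the inner product $\langle u,v\rangle=\sum_lu_lv_l/x_l^*$, with norm $|\cdot|$. Adjoints, covariances and Gaussian laws on $T$ refer to this inner product. A rating drawn from $x^*$ then has covariance $I$.

## 4 Theoretical Analysis: Imitating the Bandwagon Effect

We begin with the linear model. Define
$$\alpha_n=\frac{n\lambda_{n+1}}{1-\lambda_{n+1}}.\tag{3}$$
Constant $\alpha_n$ gives the Pólya urn. Theorem A.3 shows that whenever $0<\lambda_2<1$ and $\alpha_n$ is nondecreasing, Equation 2 has *exactly* the law of a gradual selection model. Its audience evolves by turnover:
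$$\theta_{n+1}=(1-w_n)\theta_n+w_n\eta_n,\qquad \mathbb E[\eta_n]=p,\qquad \mathbb E[w_n]\le\lambda_{n+1}/n.\tag{4}$$
A small random share $w_n$ of the audience is replaced by newcomers with taste $\eta_n$, independently of all ratings. Theorem A.4 shows that every other schedule is still mimicked by a gradual model.

For general rules, consider the **influence matrix**
$$K_{kl}=\frac{[J(e_k-x^*)]_l}{x_l^*}=\langle J(e_k-x^*),e_l-x^*\rangle .$$
Near equilibrium, one more rating $k$ changes the probability of rating $l$ by the relative amount $K_{kl}/n$, to first order. We call the equilibrium **reciprocal** if $K$ is symmetric and positive semidefinite. Equivalently, $J$ is self-adjoint and positive semidefinite. Symmetry means that a five-star rating promotes four-star ratings by the same percentage as a four-star rating promotes five-star ratings.

Theorems A.7–A.9 prove that, at every regular equilibrium,
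$$\boxed{\ P^*\text{ is mimicked by a gradual selection model}\iff x^*\text{ is reciprocal.}\ }\tag{5}$$
Both directions hold in a stronger form. In the reciprocal case, the total drift can be bounded by any $\varepsilon>0$. Otherwise, one event has probability one under $P^*$ and zero under every gradual model. The criterion is therefore the same for every class of selection models between "total drift at most $\varepsilon$" and Equation 1.

Requiring a *direction* of drift changes the answer. A monotone audience describes fans, or critics, arriving first. For binary ratings with $\gamma=F'(x^*)\in(0,1)$, Theorem A.10 proves
$$P^*\text{ is mimicked by a model with monotone audiences}\iff\gamma>1/2.\tag{6}$$
The direction of the trend may be random.

## 5 Bandwagon Effect Detection

Given the audiences, ratings are independent. Randomness in the audiences can therefore only add to the spread of a weighted sum of ratings. We show that a non-reciprocal rule always makes some smooth weighted sum *more concentrated* than independence allows. The difficulty is that this sum has an unknown trend, which can be far larger than its noise. On successive doublings of the log, however, the trend nearly obeys a linear recurrence, so it can be fitted with a bounded number of parameters.

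Fix a polynomial $a:[1,2]\to\mathbb R^L$ with rational coefficients, and integers $d\ge1$ and $M\ge d^2+2d$. For $0\le j<M$ and $N=2^jn$, let
$$Z_j=\frac1{\sqrt N}\sum_{N<i\le2N}a(i/N)\cdot r_i,\qquad V_j=\frac1{2N}\sum_{N<i<2N}\big(a(i/N)\cdot(r_{i+1}-r_i)\big)^2 .$$
Here $V_j$ estimates the variance that $Z_j$ would have under independence. Let $\Psi(v)=\Pr(|\mathcal N(0,v)|<1)$. Let $\mathcal L_d$ be the set of sequences $\mu_j=u^\top B^jv$ with $u,v\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$. The penalized excess concentration is
$$W_n=\max_{\mu\in\mathcal L_d}\frac1M\sum_{j<M}\Big(\mathbf 1\{|Z_j-\mu_j|<1\}-\Psi(V_j)\Big)-4\sqrt{\frac{(d^2+2d)\log(6M)}M}.\tag{7}$$
The test reports a bandwagon effect on the event
$$\mathcal A=\bigcup_{a,d,M}\Big\{\liminf_{m\to\infty}\frac1m\sum_{l=1}^mW_{2^{Ml}}>0\Big\}.\tag{8}$$
This event does not depend on $F$ or $x^*$. Theorem A.8 shows that it has probability zero under all gradual selection. Theorem A.9 shows that $P^*(\mathcal A)=1$ at every non-reciprocal regular equilibrium.

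## 6 Examples and Consequences

### 6.1 Binary Ratings

For $L=2$, reciprocity reduces to $F'(x^*)\ge0$. At a regular equilibrium, conformity is thus always mimicked, while contrarian behaviour ($F'(x^*)<0$) is always detected.

The condition on $\alpha_n$ holds for constant $\lambda_n=\lambda\in(0,1)$, $n\ge2$. By concavity it holds for $\lambda_n=n^{-c}$ with $0<c\le1$, which includes schedules proved inconsistent in [15]. It also holds for $\lambda_{n+1}=a+(1-a)b^n$ with $\frac12\le a<1$ and $0<b<1$. In that case $\alpha_n=\frac{n}{(1-a)(1-b^n)}-n$, and $t/(1-b^t)$ has derivative at least $\frac12$ for $t>0$.

The *weak* setting of [15], with $a=0.6$, is therefore exactly a gradual selection model. Its slope is $\gamma=0.4$, so it can be separated from monotone trends. The *strong* setting, with $a=0.1$, has $\gamma=0.9$ and is mimicked by monotone trends.

### 6.2 Star Ratings

For $L\ge3$, symmetry imposes $(L-1)(L-2)/2$ linear constraints on $J$. A generic stable Jacobian is thus detectable.

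Suppose users react only to the average number of stars $m=\sum_l l\,x_l$, so that $F(x)=G(m)$. Then $Jv=G'(m^*)\langle w,v\rangle$, where $w_l=x_l^*(l-m^*)$. Reciprocity holds exactly when $G'(m^*)=cw$ for some $c\ge0$.

Consider two extensions of Equation 2. In both, a user rates independently with probability $\lambda\in(0,1)$, from a distribution with full support and non-integer mean.

- If the other users copy a random earlier rating, then $J=(1-\lambda)I$ and the effect is mimicked.
- If they report the displayed average, rounded randomly and without bias to a neighbouring star, then $G'(m^*)$ has two nonzero entries while $w$ has $L$. For $L\ge3$ the effect is detected.

The expected number of stars given the history is the same in both models.

## 7 Discussion

*Is the bandwagon effect distinct from selection bias?* As a mechanism it is, since the two respond differently to hiding the ratings. As a description of logs, it is distinct at a regular equilibrium precisely when reciprocity fails. In particular, the unbiased but inconsistent sample means found in [15] can arise with no social influence at all.

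The results have limits. Our test gains evidence with each doubling of the log, so it establishes identifiability and makes no claim about practical sample sizes. Apart from Theorem A.3, mimicry does not exclude tests that assume a numerical bound on early drift and tolerate some error. If displayed ratings affect who chooses to rate, we count that as social influence. Finally, Equation 5 does not cover boundary or neutrally stable equilibria, although Theorem A.4 covers every linear schedule.

## 8 Conclusion

We characterized when herding at a regular equilibrium can be separated from a gradually changing audience. The deciding property is reciprocity between rating values. Binary conformity always has it, so evidence for herding in such logs needs interventions or further assumptions on selection. Richer scales generically break it. A natural next step is to find how many items and ratings are needed to detect a given violation of reciprocity.

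## A Appendix

We write TV for total variation distance and $H$ for Hellinger distance. Countable mixtures of gradual models are gradual. We use two published results besides standard limit theorems.

**KLS criterion** (Kabanov, Liptser and Shiryaev; see [27, Ch. VII, §6]). Split the log into consecutive finite blocks, and suppose $R$ gives every finite string positive probability. Let $H_k$ be the Hellinger distance between the conditional laws of block $k$ under $P$ and $R$, given the earlier blocks. Then the restriction of $P$ to $\{\sum_kH_k^2<\infty\}$ is absolutely continuous with respect to $R$.

**Warren's bound** ([30], in the form of [6]). If $m\ge s$, then $m$ real polynomials of degree at most $q$ in $s$ variables realize at most $(8eqm/s)^s$ sign vectors in $\{-,0,+\}^m$.

**Lemma A.1 (Consequences of mimicry).** *Let $P\ll Q$ with $Q$ gradual.*

*(i) $P$ is a TV limit of gradual models. Hence no test of gradual selection, based on any finite number of independent logs, has power against $P$ above its level.*

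*(ii) Suppose the audiences of $Q$ almost surely have finite total drift and eventually have full support. Then for every $\varepsilon>0$, $P$ is mimicked by a model with total drift at most $\varepsilon$. If the audiences are also binary and eventually monotone, that model can be taken monotone.*

*Proof.* (i) Let $g_N=\mathbb E_Q[dP/dQ\mid\mathcal F_N]$. Then $g_NQ\to P$ in TV. To sample $g_NQ$, draw a string of length $N$ from $P$, draw $\theta$ from its $Q$-posterior given that string, and replace the first $N$ audiences by point masses on the string. This is a gradual model.

(ii) Let $N(\theta)$ be the first index from which the audiences have full support and the desired properties. Replace all earlier audiences by $\theta_N$. The old product law is absolutely continuous with respect to the new one. Integrate over $\theta$. ∎

**Lemma A.2 (Tracking).** *Let a Markov chain $(z_k)$, which evolves independently of the ratings, determine the audiences in block $k$. Let $R$ be a law on logs. Let $\Lambda_k$ be a distribution for $z_k$ and $\mathcal G_k$ an event, both determined by the history before block $k$.*

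*Suppose that when $z_k\sim\Lambda_k$, the pair (block $k$, $z_{k+1}$) is within TV distance $\epsilon_k$ of the pair obtained by drawing the block from $R$ given the history, and then $z_{k+1}$ from $\Lambda_{k+1}$. Let $Q_K$ be the selection model that draws the history before block $K$ from $R$, using point-mass audiences, and starts the chain from $\Lambda_K$. Then for every event $\mathcal B$,*
$$R\Big(\mathcal B\cap\bigcap_{k\ge K}\mathcal G_k\Big)\le Q_K(\mathcal B)+\sum_{k\ge K}\mathbb E_R[\epsilon_k\mathbf 1_{\mathcal G_k}].$$

*Proof.* Let $\sigma_k$ be the law of (history, $z_k$) under $Q_K$, with transition kernel $T_k$. Let $\rho_k$ be $R\otimes\Lambda_k$ restricted to $\mathcal G_K\cap\dots\cap\mathcal G_{k-1}$. Then $\rho_K=\sigma_K$ and
$$\rho_{k+1}-\sigma_{k+1}\le\big(\rho_{k+1}-(\mathbf 1_{\mathcal G_k}\rho_k)T_k\big)+(\rho_k-\sigma_k)T_k .$$
So the mass of $(\rho_k-\sigma_k)^+$ grows by at most $\mathbb E_R[\epsilon_k\mathbf 1_{\mathcal G_k}]$ at step $k$. This proves the claim for cylinder events, and the monotone class theorem extends it to all events. ∎

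**Theorem A.3 (Exact imitation).** *If $0<\lambda_2<1$ and $\alpha_n$ is nondecreasing, the linear model equals in law a gradual selection model satisfying Equation 4.*

*Proof.* Put $\alpha_0=\alpha_1$, $\Delta_n=\alpha_n-\alpha_{n-1}$, $S_n=\sum_{i\le n}r_i$ and
$$\mathsf B_n(s)=\mathrm{Beta}\big(S_n+sp,\ n-S_n+s(1-p)\big).$$
Draw independently $\theta_1\sim\mathsf B_0(\alpha_0)$, $w_n\sim\mathrm{Beta}(\Delta_n,n+\alpha_{n-1})$ and $\eta_n\sim\mathrm{Beta}(\Delta_np,\Delta_n(1-p))$. If $\Delta_n=0$, set $w_n=0$ and $\eta_n=p$. Define the audiences by Equation 4.

We claim that $\theta_{n+1}\sim\mathsf B_n(\alpha_n)$ given $\mathcal F_n$. This holds for $n=0$. If it holds for $n-1$, Bayes' rule gives $\theta_n\sim\mathsf B_n(\alpha_{n-1})$ given $\mathcal F_n$. Take independent gamma variables $U_1,U_0$ with the two shapes of this law, and $U_1',U_0'$ with shapes $\Delta_np$ and $\Delta_n(1-p)$. By beta–gamma independence, $(\theta_n,\eta_n,w_n)$ has the conditional law of
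$$\Big(\frac{U_1}{U_1+U_0},\ \frac{U_1'}{U_1'+U_0'},\ \frac{U_1'+U_0'}{U_1+U_0+U_1'+U_0'}\Big).$$
Thus $\theta_{n+1}$ is distributed as $(U_1+U_1')/(U_1+U_0+U_1'+U_0')$, which has law $\mathsf B_n(\alpha_n)$.

The next rating is therefore positive with probability $(S_n+\alpha_np)/(n+\alpha_n)$, which is Equation 2. Since $\alpha_n/n$ is nonincreasing, $\Delta_n\le\alpha_n/n$, and so $\mathbb E[w_n]=\Delta_n/(n+\alpha_n)\le\lambda_{n+1}/n$. Hence $\sum_nw_n/n<\infty$ almost surely, and Kronecker's lemma gives Equation 1. ∎

**Theorem A.4 (All linear schedules).** *For every $p$ and every schedule, the linear model is mimicked by a gradual selection model.*

*Proof.* If all $\lambda_n=1$, the ratings are i.i.d. Otherwise $\tau_n=\alpha_n/n$ is eventually finite and nonincreasing. There are countably many logs with fewer than two zeros or fewer than two ones, and their point masses are gradual models. It therefore suffices to mimic $P_\omega=P(\cdot\mid\omega)$ for each sufficiently long prefix $\omega$ of positive probability that contains both values twice.

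*A moment bound.* Let $X_n=(n-1)/(S_n-1)$. Direct computation and $n/S_n\ge X_n/2$ give
$$\mathbb E[X_{n+1}\mid\mathcal F_n]=X_n+\frac{\lambda_{n+1}}{n-1}X_n\Big(1-\frac{pn}{S_n}\Big)\le X_n+\frac{\lambda_{n+1}}{n-1}\Big(\frac2p-X_n\Big).$$
So $\mathbb E_\omega[X_n]$ is bounded. By symmetry, $u_n=\frac1{S_n-1}+\frac1{n-S_n-1}$ has expectation $O(1/n)$.

*The audiences.* When $\alpha_n\ge\alpha_{n-1}$, use the exact step of Theorem A.3. Otherwise set
$$\theta_{n+1}=p+\frac{n+\alpha_{n-1}}{n+\alpha_n}(\theta_n-p),$$
clipped to $[0,1]$. Such a step has length at most $(\alpha_{n-1}-\alpha_n)/n\le\tau_{n-1}-\tau_n$. These bounds are summable, so the model remains gradual.

*The error of such a step.* For $\theta\sim\mathsf B_n(s)$ with mean $\mu$, let $g_s$ be the density of $(n+s)(\theta-p)$. The step preserves this quantity, and clipping cannot increase the distance to the target law. So the error is at most $\mathrm{TV}(g_{\alpha_n},g_{\alpha_{n-1}})$. With $f(\theta)=p\log\theta+(1-p)\log(1-\theta)$, differentiation at a fixed argument of $g_s$ gives
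$$\partial_s\log g_s=\big[f(\theta)+f'(\theta)(\mu-\theta)-\mathbb Ef\big]+\frac{f'(\theta)(2\theta-1)-1}{n+s}.$$
By concavity the bracket is at least $f(\mu)-\mathbb Ef\ge0$. Hence
$$\int(\partial_sg_s)^-\le\frac2{n+s}\,\mathbb E\frac1{\theta(1-\theta)}\le2u_n .$$
Both beta shapes are at least 2, so $g_s$ vanishes at the ends of its support and is absolutely continuous in $s$. The error is thus at most $2u_n(\alpha_{n-1}-\alpha_n)$, whose expectation is $O(\tau_{n-1}-\tau_n)$.

Apply Lemma A.2 with single ratings as blocks, $R=P_\omega$, $\Lambda_{n+1}=\mathsf B_n(\alpha_n)$ and no restricting events. The errors are summable, so any event that is null for all $Q_K$ is null for $P_\omega$. A mixture of the $Q_K$ with positive weights mimics $P_\omega$. ∎

From here on, fix a regular equilibrium. Replace $F$ by $x^*+\chi\cdot(F-x^*)$, where $\chi$ is a smooth $[0,1]$-valued cutoff with small support that equals 1 near $x^*$. Then $F$ is defined on all of $x^*+T$, has bounded derivatives, and has entries bounded away from zero.

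Let $P_F$ be the law with $r_1\sim x^*$ and rule $F$ at all later steps, and let $\xi_i=r_i-\mathbb E_{P_F}[r_i\mid\mathcal F_{i-1}]$. Define the *mean path* from $z$ at time $n$ by
$$\phi_{n,n}(z)=z,\qquad\phi_{n,i+1}=\phi_{n,i}+\frac{F(\phi_{n,i})-\phi_{n,i}}{i+1},\qquad\vartheta_i(z)=F(\phi_{n,i-1}(z)).$$

**Lemma A.5 (Localization).** *Let $0<\delta<\min(\frac12,\,1-\max\operatorname{Re}\operatorname{spec}J)$.*

*(i) $P^*\ll P_F$.*

*(ii) $P_F$-almost surely on $\{x_n\to x^*\}$, we have $|x_n-x^*|\le n^{-\delta}$ for all large $n$.*

*(iii) Under $P_F$, the deviation $Y_i=i(x_i-\phi_{n,i}(x_n))$ satisfies $\mathbb E[|Y_i|^2\mid\mathcal F_n]=O(i-n)$, uniformly while $i/n\geq 1$ stays bounded.*

*Proof.* (i) On $\{x_n\to x^*\}$, the squared Hellinger distances between $F_n(x_n)$ and $F(x_n)$ are summable. Apply the KLS criterion.

(ii) By Azuma's inequality, $M_n=\sum_{i\le n}\xi_i=O(\sqrt{n\log n})$ almost surely. On the event of convergence, $v_n=n(x_n-x^*)-M_n$ satisfies
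$$v_{n+1}=v_n+(J+o(1))(v_n+M_n)/n.$$
Choose $\rho<1-\delta$ above both $\frac12$ and all real parts of eigenvalues. In a Lyapunov norm, $\|I+(J+o(1))/n\|\le1+\rho/n$ eventually. Iterating gives $v_n=O(n^\rho)$.

(iii) We have $Y_n=0$ and
$$Y_{i+1}-Y_i=r_{i+1}-\vartheta_{i+1}(x_n)=\xi_{i+1}+F(x_i)-F(\phi_{n,i}(x_n)).\tag{9}$$
The last difference is $O(|Y_i|/i)$. Apply Gronwall's inequality in $L^2$. ∎

For the next two results, assume reciprocity. Then $J$ is self-adjoint with spectrum in $[0,1)$. Fix an integer $\beta\ge10/\delta$ and let $n_k=k^\beta$. Block $k$ is $(n,n']$, where $n=n_k$ and $n'=n_{k+1}$. Its relative length is $h=(n'-n)/n\asymp1/k$, and $n^{-1/2}\le n^{-\delta}\le k^{-10}$. Define the commuting operators
$$C_k=(J+k^{-2}I)^{-1},\qquad\Sigma=(C_k^{-1}+hJ^2)^{-1},$$
$$A=\sqrt{1+h}\prod_{l=n+1}^{n'}\Big(I+\frac{J-I}l\Big),\qquad D_k=C_{k+1}-A^2\Sigma .$$
On an eigenspace of $J$ with eigenvalue $\gamma>0$, up to errors $O(h^2)$,
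$$A^2=1+(2\gamma-1)h,\qquad\Sigma=\frac{1-\gamma h}\gamma,\qquad D_k=\frac{1-\gamma}\gamma\,h.$$
On $\ker J$ we have $A^2=1/(1+h)$, $\Sigma=k^2$ and $C_{k+1}=(k+1)^2$. Hence, for some $c>0$ and all large $k$,
$$D_k\succeq chI,\qquad\big\|C_{k+1}^{-1/2}\big(A\Sigma J-(1+h)^{-1/2}I\big)\big\|=O(h).\tag{10}$$

Our selection model has a hidden state $z_k\in x^*+T$. The audiences in block $k$ are $\vartheta_i(z_k)$, and we write $Q_z$ for the resulting product law when $z_k=z$. The state evolves by
$$z_{k+1}=\phi_{n,n'}(z_k)+\kappa_k,\qquad\kappa_k\sim\mathcal N(0,D_k/n')\text{ independent.}\tag{11}$$

**Lemma A.6 (One block).** *Let $x$ be a value of $x_n$ with $|x-x^*|\le k^{-10}$. Draw $z_k\sim\mathcal N(x,C_k/n)$ and a block $r\sim Q_{z_k}$. Let $\bar Q_x$ be the law of $r$, and let $x'=(nx+\sum_ir_i)/n'$. Uniformly in $x$:*

*(i) $H^2\big(\bar Q_x,\ P_F(r\in\cdot\mid x_n=x)\big)=O(h^{3/2})$;*

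*(ii) the law of $(r,z_{k+1})$ is within TV distance $O(h^{3/2})$ of $\bar Q_x\otimes\mathcal N(x',C_{k+1}/n')$.*

*Proof.* Write $z_k=z=x+u/\sqrt n$ with $u\sim\mathcal N(0,C_k)$. Note that $C_k\preceq k^2I$, while $Ju$ has covariance $J^2C_k\preceq I$.

*Linearization.* The maps $\phi_{n,i}$ fix $x^*$ and have uniformly bounded first and second derivatives. Their derivatives at $x^*$ commute with $J$ and equal $I+O(h)$. Taylor's theorem gives
$$\sqrt n\,(\vartheta_i(z)-\vartheta_i(x))=Ju+O\big(h|Ju|+k^{-10}(1+|u|^2)\big),\tag{12}$$
$$\sqrt{n'}\,(\phi_{n,n'}(z)-\phi_{n,n'}(x))=Au+O\big(k^{-10}(1+|u|^2)\big).\tag{13}$$

*The likelihood.* Let $\mathbb E_0$ denote expectation when $r\sim Q_x$ independently of $u$. Put
$$\zeta=n^{-1/2}\sum_i(r_i-\vartheta_i(x)),\qquad\ell=\frac{Q_z(r)}{Q_x(r)},\qquad\tilde\ell=e^{\langle Ju,\zeta\rangle-h|Ju|^2/2}.$$
We claim that
$$\mathbb E_0|\ell-\tilde\ell|=O(h^{3/2}).\tag{14}$$

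Fix $|u|\le k^2$ and tilt $Q_x$ by $e^{\langle Ju,\zeta\rangle}$. Each rating has covariance $I+O(k^{-10})$ under $Q_x$. The tilted law is therefore a product with factors $\vartheta_i(x)+n^{-1/2}(Ju+O(k^{-6}))$, and its log-normalizer is $h|Ju|^2/2+O(k^{-4})$. By Equation 12 and subadditivity of $H^2$ over the $hn$ factors, its TV distance from $Q_z$ is $O(h^{3/2}|Ju|+k^{-6})$. Integrating over $u$ gives the required bound on this region.

The region $|u|>k^2$ has probability $O(e^{-ck^2})$. Given $u$, the mean of $\ell$ is 1, and the mean of $\tilde\ell$ is at most $e^{O(h)|Ju|^2}$ by Hoeffding's lemma. By Cauchy–Schwarz this region is negligible, which proves Equation 14.

Let $m(r)$ and $\tilde m(r)$ be the averages of $\ell$ and $\tilde\ell$ over $u$. Then $\bar Q_x=mQ_x$, $\mathbb E_0|m-\tilde m|=O(h^{3/2})$, and
$$\tilde m=\det(I+hC_kJ^2)^{-1/2}e^{\langle\zeta,J^2\Sigma\zeta\rangle/2}.$$
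Thus $|\log\tilde m|=O(h+|\zeta|^2)$. Since $\zeta/\sqrt h$ is uniformly sub-Gaussian under $Q_x$,
$$\mathbb E_0(\sqrt{\tilde m}-1)^2=O(h^2),\qquad\mathbb E_0[\tilde m|\zeta|]=O(\sqrt h).\tag{15}$$

*Part (i).* Equations 14 and 15 give $H^2(\bar Q_x,Q_x)=O(h^{3/2})$. By the chain rule and Lemma A.5(iii), the Kullback–Leibler divergence of the $P_F$ block law from $Q_x$ is $O(\sum_i\mathbb E|Y_i|^2/n^2)=O(h^2)$. The triangle inequality for $H$ gives (i).

*Part (ii).* Two Gaussians with common covariance $D$ and mean difference $v$ are within TV distance $|D^{-1/2}v|$. By Equations 10 and 13, we may therefore replace $\sqrt{n'}(z_{k+1}-\phi_{n,n'}(x))$ by $Au+\sqrt{n'}\kappa_k$ at cost $O(k^{-7})$.

Next replace the joint density $\ell$ by $\tilde\ell$, at cost $O(h^{3/2})$. Now $r$ has weight $\tilde mQ_x$, and $u\sim\mathcal N(\Sigma J\zeta,\Sigma)$ given $r$. So the rescaled new state has conditional law $\mathcal N(A\Sigma J\zeta,C_{k+1})$.

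The target has the same covariance and mean $\sqrt{n'}(x'-\phi_{n,n'}(x))=\zeta/\sqrt{1+h}$. By Equations 10 and 15, correcting the mean costs $O(h)\,\mathbb E_0[\tilde m|\zeta|]=O(h^{3/2})$. Finally, replace $\tilde m$ by $m$. ∎

**Theorem A.7 (Reciprocal rules are mimicked).** *At a reciprocal regular equilibrium, for every $\varepsilon>0$, $P^*$ is mimicked by a selection model with total drift at most $\varepsilon$.*

*Proof.* Let $R$ agree with $P_F$ before a large fixed block, and afterwards draw block $k$ from $\bar Q_{x_{n_k}}$. Let $\mathcal G_k=\{|x_{n_k}-x^*|\le k^{-10}\}$, and let $\mathcal G$ be the event that $\mathcal G_k$ holds for all large $k$. Lemma A.2 with $\Lambda_k=\mathcal N(x_{n_k},C_k/n_k)$ and Lemma A.6(ii) give
$$R\Big(\mathcal B\cap\bigcap_{k\ge K}\mathcal G_k\Big)\le Q_K(\mathcal B)+O(K^{-1/2}).$$
Let $Q$ mix the $Q_K$, for all large $K$, with positive weights. If $Q(\mathcal B)=0$, then $R(\mathcal B\cap\mathcal G)=0$. Lemma A.6(i) and the KLS criterion give $P_F(\mathcal B\cap\mathcal G)=0$, and Lemma A.5 gives $P^*(\mathcal B)=0$. Hence $P^*\ll Q$.

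It remains to bound the drift. Since $\|J\|<1$, a cutoff with small enough support ensures $|F(z)-x^*|\le\rho|z-x^*|$ everywhere, for some $\rho<1$. A mean-path step from $z$ at time $i$ then has length at most $2|z-x^*|/(i+1)$. It reduces the distance to $x^*$ by at least $(1-\rho)|z-x^*|/(i+1)$. Under $Q_K$, these steps therefore have total length at most
$$\frac2{1-\rho}\Big(|z_K-x^*|+\sum_k|\kappa_k|\Big).$$
This is almost surely finite, because $\mathbb E|\kappa_k|=O(k^{-9})$. So the hidden path has finite length. Its limit is $x^*$, since the reductions in distance are summable. As $F$ is Lipschitz, the audiences have finite total drift. Apply Lemma A.1(ii). ∎

**Theorem A.8 (Validity of the test).** *Every gradual selection model $Q$ has $Q(\mathcal A)=0$.*

*Proof.* Fix $(a,d,M)$ and condition on audiences satisfying Equation 1. The $Z_j$ are then independent; let $v_j$ be their variances. Each summand of $V_j$ has expectation
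$$2\operatorname{Var}(a(i/N)\cdot r_i)+O(\|\theta_{i+1}-\theta_i\|_1).$$
Hence $\mathbb E[V_j]=v_j+o(1)$. Also $\operatorname{Var}(V_j)=O(1/n)$, so $\mathbb E[\Psi(V_j)]=\Psi(v_j)+o(1)$.

Uniformly in $t$, we have $\Pr(|Z_j-t|<1)\le\Psi(v_j)+o(1)$. For $v_j\ge n^{-1/2}$ this follows from the Berry–Esseen theorem, since a centred interval maximizes Gaussian mass. For smaller $v_j$ it holds because $\Psi(v_j)\to1$.

The indicators in Equation 7 are determined by the signs of $2M$ polynomials of degree at most $M+1$ in $s=d^2+2d$ variables. By Warren's bound they form at most $(6M)^{2s}$ patterns. Symmetrization and Massart's finite class lemma [19] give
$$\mathbb E\sup_{\mu\in\mathcal L_d}\frac1M\sum_j\Big(\mathbf 1\{|Z_j-\mu_j|<1\}-\Pr(|Z_j-\mu_j|<1)\Big)\le4\sqrt{\frac{s\log(6M)}M}.$$
Thus $\limsup_n\mathbb E[W_n]\le0$. The variables $W_{2^{Ml}}$ are bounded and independent, so their averages have limit superior at most zero almost surely. There are only countably many triples $(a,d,M)$. ∎

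**Theorem A.9 (Power of the test).** *At every non-reciprocal regular equilibrium, $P^*(\mathcal A)=1$.*

*Proof.* *Choice of weights.* For smooth $g:(1,2)\to T$ with compact support, put $b(t)=tg'(t)$ and $f=b+J^*g$. Write $J^*=S+\Omega$, with $S$ self-adjoint and $\Omega$ skew-adjoint. Integration by parts gives
$$\int|f|^2-\int|b|^2=\int\Big(|J^*g|^2-\langle g,Sg\rangle+2t\langle g',\Omega g\rangle\Big)dt.\tag{16}$$
We choose $g$ to make this positive. Let $\chi_0$ be a nonzero bump function on $(1,2)$.

- If $\Omega\ne0$, choose $v,w$ with $\langle w,\Omega v\rangle>0$ and put $g=\chi_0(t)(v\cos\omega t+w\sin\omega t)$. Then $\langle g',\Omega g\rangle=\omega\chi_0^2\langle w,\Omega v\rangle$, while the other terms stay bounded. Take $\omega$ large.
- If $\Omega=0$, then $J$ has a unit eigenvector $v$ with eigenvalue $\gamma<0$. For $g=\chi_0v$, Equation 16 equals $(\gamma^2-\gamma)\int\chi_0^2>0$.

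In both cases $\Delta=\Psi(\int|b|^2)-\Psi(\int|f|^2)>0$. Define $a^0(t)_l=f(t)_l/x_l^*$, so that $a^0\cdot v=\langle f,v\rangle$ on $T$.

We now work under $P_F$, given a history with $|x_n-x^*|\le n^{-\delta}$. Limits are taken as $n\to\infty$ with $M$ fixed, uniformly over such histories. For smooth weights $a$ and $N=2^jn$, define the trend
$$\mu_j=N^{-1/2}\sum_{N<i\le2N}a(i/N)\cdot\vartheta_i(x_n).$$

*The fluctuation.* By Equation 9,
$$Z_j-\mu_j=N^{-1/2}\sum_ia(i/N)\cdot(Y_i-Y_{i-1}).$$
By Lemma A.5(iii) and Taylor's theorem, $Y_i-Y_{i-1}=\xi_i+JY_{i-1}/(i-1)$ up to an error of $L^1$ norm $O(n^{-1/2-\delta})$.

Take $a=a^0$ and split $f=b+J^*g$. Up to $o(1)$ in $L^1$, the part containing $b$ equals
$$N^{-1/2}\sum_i\langle b(i/N),\xi_i\rangle+N^{-3/2}\sum_i\langle g'(i/N),JY_{i-1}\rangle .$$
After summation by parts, the part containing $J^*g$ cancels the second sum up to $o(1)$. There are no boundary terms, since $g$ has compact support. The martingale central limit theorem [7] now gives $Z_j-\mu_j\Rightarrow\mathcal N(0,\int|b|^2)$.

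The conditional laws of the ratings tend to $x^*$ in mean, uniformly over the window. The martingale law of large numbers therefore gives $V_j\to\int|f|^2$ in probability.

Replacing $a^0$ by weights within uniform distance $\eta\le1$ changes $Z_j-\mu_j$ and $V_j$ by $O_M(\eta)$ in $L^1$. So for each $M$ there is a rational polynomial $a$ such that, for all $j<M$,
$$\liminf_n\ \mathbb E\big[\mathbf 1\{|Z_j-\tilde\mu_j|<1\}-\Psi(V_j)\,\big|\,\mathcal F_n\big]\ge\tfrac34\Delta,\tag{17}$$
whenever $\tilde\mu_j=\mu_j+o(1)$.

*The trend.* Let $\varphi_s$ be the flow of $\dot z=F(z)-z$, and let $\psi=\varphi_{\log2}$. The error bound for Euler's method gives $\phi_{n,i}=\varphi_{\log(i/n)}+O(1/n)$. Hence
$$\mu_j=\sqrt n\,2^{j/2}G(\psi^j(x_n))+O(n^{-1/2}),\qquad G(z)=\int_1^2a(t)\cdot F(\varphi_{\log t}(z))\,dt .$$
Choose an integer $q$ with $(q+1)\delta>\frac12$. Let $d$ be the dimension of the space of polynomials on $T$ of degree at most $q$. Since $\psi$ fixes $x^*$, composition with $\psi$ acts on degree-$q$ Taylor polynomials at $x^*$ as a $d\times d$ matrix $B_0$. Therefore
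$$G(\psi^j(x_n))=u^\top B_0^jv+O(n^{-(q+1)\delta}),$$
where $u$ lists the monomials of $x_n-x^*$ and $v$ lists the Taylor coefficients of $G$. So $\tilde\mu_j=\sqrt n\,u^\top(\sqrt2B_0)^jv$ belongs to $\mathcal L_d$ and equals $\mu_j+o(1)$.

*Conclusion.* The dimension $d$ does not depend on $M$ or $a$. Choose $M$ so that the penalty in Equation 7 is below $\Delta/4$, and then choose $a$ as in Equation 17. By Lemma A.5(ii), almost surely on $\{x_n\to x^*\}$ we have $\mathbb E[W_n\mid\mathcal F_n]\ge\Delta/2$ for all large $n$. The strong law for bounded martingale differences along $n=2^{Ml}$ shows that $\mathcal A$ occurs. Lemma A.5(i) transfers this to $P^*$. ∎

**Theorem A.10 (Monotone audiences).** *Let $L=2$, and let $x^*$ be a regular equilibrium with $\gamma=F'(x^*)\in(0,1)$. If $\gamma>\frac12$, then $P^*$ is mimicked by a selection model whose audience sequence is almost surely monotone. If $\gamma\le\frac12$, one event has probability one under $P^*$ and zero under all such models.*

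*Proof.* *The case $\gamma>\frac12$.* Choose $\nu\in(1-\gamma,\frac12)$. Use the models $Q_K$ of Theorem A.7, with $\beta$ so large that $kn_k^{-1/2}=o(n_k^{-\nu})$. Here $\operatorname{Var}(\kappa_k)=O(h/n_k)$, so almost surely $|\kappa_k|\le n_k^{-1/2}$ eventually. The sequence $y_k=z_k-x^*$ tends to zero and satisfies
$$y_{k+1}=\big(1-(1-\gamma+o(1))h\big)y_k+\kappa_k .$$
If $k$ is large and $|y_k|\ge n_k^{-\nu}$, then $\kappa_k=o(h|y_k|)$. Since $\nu>1-\gamma$, this inequality and the sign of $y_k$ then persist forever.

The only alternative is that $|y_k|<n_k^{-\nu}$ eventually. Fix the $\kappa_k$. For large $K$ the mean-path steps are strictly increasing maps, and by the mean value theorem two paths with different starting values differ by $n_k^{\gamma-1+o(1)}\gg n_k^{-\nu}$. So the alternative holds for at most one $z_K$. It has probability zero, because $z_K$ has a density and is independent of the $\kappa_k$.

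Now spread each jump over its block, by adding $\frac{i-n}{n'-n}\kappa_k$ to $\phi_{n,i}(z_k)$. This adds $O(kn_k^{-3/2})$ to each step. The mean-path steps eventually have constant sign and size at least $cn_k^{-1-\nu}$, which is of larger order. The new path is thus eventually monotone. So are its audiences, since $F$ is increasing near $x^*$.

The squared changes in the audiences sum to $O(\sum_k(n_{k+1}-n_k)\kappa_k^2)$, which has expectation $O(\sum_kk^{-2})$. By the KLS criterion, the old and new product laws are almost surely equivalent. Lemma A.1(ii) completes this case.

*The case $\gamma\le\frac12$.* Work under $P_F$ on $\{x_n\to x^*\}$. Let $s_n=n(x_n-x^*)$, $\sigma^2=x^*(1-x^*)$ and $g_n=\prod_{i<n}(1+\gamma/i)\sim cn^\gamma$. Lemma A.5 allows a $\delta$ with $2\delta+\gamma>1$. From
$$s_{n+1}=(1+\gamma/n)s_n+\xi_{n+1}+O(n^{-2\delta})$$
we obtain $s_n/g_n=\sum_{i\le n}\xi_i/g_i+O(1)$.

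This martingale has bounded increments and predictable variance $v_n\sim\sigma^2\sum_{i\le n}g_i^{-2}\to\infty$. By Stout's law of the iterated logarithm [28], its ratio to $\sqrt{2v_n\log\log v_n}$ has limit superior 1 and limit inferior $-1$. Hence $P^*$-almost surely $x_n\to x^*$ and, for both signs,
$$\limsup_n\frac{\pm s_n}{\sqrt{2\sigma^2n\log\log n}}=(1-2\gamma)^{-1/2}>1,$$
where the value is $\infty$ at $\gamma=\frac12$.

Under a monotone audience sequence, $x_n\to x^*$ forces $\theta_n\to x^*$, so $\theta_n-x^*$ never changes sign. Kolmogorov's law of the iterated logarithm then bounds one of the two limits superior by 1. ∎
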